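# On the exchange rate between noise models in bandits and active learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for kernelized bandits and active learning are often analyzed under Gaussian noise, although real feedback may be binary, a count, or heavy-tailed. Le Cam's theory justifies this when the design does not depend on the responses. We prove a nonparametric counterpart for fully adaptive designs. On Sobolev classes of smoothness $s>d/2$, any regular noise model can simulate any other online, against every learner, with vanishing error. The optimal price in queries is the largest ratio of the two Fisher informations, and the same factor bounds the price in regret. The threshold $d/2$ is sharp. As a consequence, the minimax regret of Matérn kernel bandits depends on the noise only through its Fisher information, up to a factor $1+o(1)$.

## 1 Motivation

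In Bayesian optimization, dose finding and active learning, an unknown function $\theta$ on $[0,1]^d$ is explored by queries that depend on earlier answers. A query at $x$ returns a draw from a distribution $P_{\theta(x)}$. Much of the theory takes this distribution to be Gaussian. Other noise models are then treated one at a time, usually at the expense of constants or logarithmic factors.

Without adaptivity there is a general remedy. Regression with non-Gaussian noise on a regular one-dimensional grid is asymptotically equivalent to a Gaussian experiment [8, 9], so results transfer together with their sharp constants. The underlying couplings, however, transform the whole sample at once. An adaptive learner needs each answer before it reveals the next query, and it may never query the same point twice.

This leads to the question of the present work: *how many queries under one noise model are needed to do everything that an adaptive learner can do with $n$ queries under another?*

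We answer it with a simulator that sits between the learner and the environment. The learner expects answers from a model $Q$, while the environment answers from a model $P$. Let $\kappa$ be the largest value of the ratio $I_Q/I_P$ of their Fisher informations. The simulated interaction is asymptotically indistinguishable from a genuine one. Moreover, for every smooth nonnegative cost per query and all $\eta,\varepsilon>0$,

$$\text{cost of the simulator}\;\le\;(\kappa+\eta)\cdot\text{cost of the learner}\;+\;C\,n^{\frac{2d}{2s+d}+\varepsilon}.\tag{1}$$

The simulator does not need to know the cost, so Eq. (1) applies to the regret. For every $s>d/2$ and small $\varepsilon$, the last term is of lower order than the minimax regret. We also show that $\kappa$ cannot be lowered and that the result fails for $s\le d/2$.

Section 2 reviews earlier work, Section 3 fixes notation and Section 4 states the problem. Section 5 presents the components of the simulator, Section 6 the main result and Section 7 its application to bandits. Section 8 contains all proofs, and Section 9 concludes.

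## 2 Related Work

Brown and Low [5] and Nussbaum [17] proved the first global nonparametric equivalence theorems. Grama and Nussbaum [8, 9] treated non-Gaussian regression in one dimension, and Reiß [19] treated Gaussian regression in all dimensions for $s>d/2$. Brown and Zhang [6] showed that smoothness is necessary. Ray and Schmidt-Hieber [18] found the rate of the Le Cam distance for univariate densities of smoothness at most one. They point out that their construction does not reach higher smoothness or dimension. In these works, and in recent extensions such as [12], the design does not react to the responses.

For adaptive designs, Gaussian limits were obtained by Kuang and Wager [13], Hirano and Porter [10] and Adusumilli [1]. These results concern a fixed finite number of arms and parameters in a shrinking neighborhood of a given point. To our knowledge, the global problem for a nonparametric class has remained open.

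Reductions between noise models also occur in average-case complexity, for example the rejection kernels of Brennan, Bresler and Huleihel [4]. They convert observations one by one and lose a logarithmic factor in passing from Bernoulli to Gaussian data.

For Matérn kernel bandits with Gaussian noise, Scarlett, Bogunovic and Cevher [21] proved a regret lower bound of order $n^{1/2+d/(4s)}$. Mussi, Drago and Metelli [14] asked for tight results under Bernoulli rewards. For Matérn kernels and means bounded away from $0$ and $1$, we reduce the regret part of their question to a Gaussian problem, with no loss in the leading constant.

Our proofs adapt several known ideas:

- coupling of likelihoods after a pilot estimate [17];
- corrections that are invoked only rarely, as in Bernoulli factories [15];
- unbiased estimation of polynomials from independent copies [16];
- adaptive dyadic partitions [11], and layered potential arguments [2];
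- lower bounds by guessing signs [6].

## 3 Notations and Preliminaries

We write $\Omega=[0,1]^d$. The letter $C$ denotes constants that may depend on all fixed parameters. They never depend on $n$, on the batch size $B$ introduced below, on the learner or on the unknown function. A quantity is *negligible* if it is $O(B^{-K})$ for every $K$.

### 3.1 Sobolev Classes

Let $s>d/2$. The Sobolev space $H^s(\Omega)$ consists of continuous functions. Up to equivalence of norms, it is the reproducing kernel Hilbert space of the Matérn kernel with parameter $s-d/2$. For a cube $U$, let $|g|_{s,U}$ be the top-order Sobolev–Slobodeckij seminorm. We use three standard facts.

- If $U$ has side length $h$, some polynomial $\pi$ of degree less than $s$ satisfies [7]
$$\sup_U|g-\pi|\le Ch^{s-d/2}|g|_{s,U}.\tag{2}$$
- For disjoint cubes, $\sum_U|g|_{s,U}^2\le\|g\|_{H^s}^2$.
- Composition with a smooth function maps bounded subsets of $H^s$ to bounded subsets [20, Chapter 5].

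We denote by $D$ the number of monomials of degree less than $s$ in $d$ variables.

### 3.2 Noise Models

Fix a compact interval $J$ of positive length and an open interval $J^\circ\supset J$.

**Definition 1.** A *regular noise model* is a family $(P_t)_{t\in J^\circ}$ of distributions on a standard Borel space with positive densities $e^{\ell_t}$, infinitely differentiable in $t$, such that:

**(N1)** For every compact $J'\subset J^\circ$ and all $k,p\ge1$,
$$\sup_{t\in J'}\mathrm E_t\sup_{t'\in J'}|\partial^k\ell_{t'}|^p<\infty .$$

**(N2)** There is a bounded statistic $T$ with $\frac{d}{dt}\mathrm E_tT>0$ on $J^\circ$.

Examples are the Bernoulli and Poisson families and the Gaussian, logistic, Student and Cauchy location families, all with $T=\arctan$.

Condition (N1) allows differentiation under the integral. It gives $\mathrm E_t\dot\ell_t=0$ and shows that $I_P(t):=\mathrm E_t\dot\ell_t^2=-\mathrm E_t\ddot\ell_t$ is continuous. Condition (N2) gives $I_P>0$. We write $P_t^b$ for the $b$-fold product.

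### 3.3 Distances and Sums

We write $\|\cdot\|$ for the total variation norm of a signed measure and $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$. Recall that $H^2(F,G)\le\min\{\|F-G\|,\mathrm{KL}(F\Vert G)\}$. If $0\le X\le L$, the triangle inequality in $L^2$ gives $\sqrt{\mathrm E_GX}\le\sqrt{\mathrm E_FX}+\sqrt L\,H(F,G)$. Hence, for every $\eta>0$,

$$\mathrm E_GX\le(1+\eta)\,\mathrm E_FX+(1+\eta^{-1})\,L\,H^2(F,G).\tag{3}$$

The *excess* $\mathrm{ex}_\alpha(G,F)$ is the least mass of a nonnegative measure $E$ with $|G-F|\le\alpha F+E$. It is convex in $G$. It does not increase when a Markov kernel is applied to both arguments. If $|dG/dF-1|\le\alpha$ outside a set $S$, then

$$\mathrm{ex}_\alpha(G,F)\le F(S)+G(S).\tag{4}$$

Let $\xi_1,\dots,\xi_b$ be i.i.d. and centered with variance $\sigma^2>0$, and let $p\ge2$. The Marcinkiewicz–Zygmund inequality and a theorem of Bobkov [3] state, respectively, that

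$$\Big\|\sum\xi_i\Big\|_p\le C_p\sqrt b\,\|\xi_1\|_p,\qquad W_p\Big(\sum\xi_i,\,N(0,b\sigma^2)\Big)\le C_p\Big(\frac{\mathrm E|\xi_1|^{p+2}}{\sigma^2}\Big)^{1/p}.\tag{5}$$

Here $W_p$ is the Wasserstein distance. On the line, the quantile coupling attains it for all $p$ simultaneously.

**Lemma 1.** *For a regular noise model, the following hold uniformly in $b\ge1$ and in $t,t'$ from a compact subinterval of $J^\circ$.*

*(a) The map $t\mapsto P_t^b$ is smooth in total variation norm, and $\|\partial_t^kP_t^b\|\le C_kb^{k/2}$.*

*(b) If $\sqrt b\,|t-t'|\le CB^{-a}$ and $0<a'<a$, then $\mathrm{ex}_{B^{-a'}}(P_{t'}^b,P_t^b)$ is negligible.*

*(c) $\mathrm{KL}(P_t\Vert P_{t'})=\frac12I_P(t)(t-t')^2+O(|t-t'|^3)$.*

## 4 Formal Problem Statement

Let $P$ and $Q$ be regular noise models. Fix $R>\max_{t\in J}|t|$ and put

$$\Theta=\{\theta:\Omega\to J\;\mid\;\|\theta\|_{H^s}\le R\}.$$

A *learner with horizon $n$* is a randomized rule that makes *requests* $x_1,x_2,\ldots\in\Omega$. It receives an answer $Y_i$ after each request, stops after $\tau\le n$ requests, and may then output a decision. Its *transcript* consists of the requests, the answers and the decision. We write $\mathbb Q_\theta$ for the law of the transcript when $Y_i$ has conditional law $Q_{\theta(x_i)}$ given the past.

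A *simulator* answers each request before it sees the next one. It does not know $\theta$, but it may make finitely many *queries*. A query at $x$ returns a fresh draw from $P_{\theta(x)}$. We denote the queried points by $x'_1,\dots,x'_N$ and the resulting law of the learner's transcript by $\mathbb S_\theta$.

The problem is to find the least factor $\kappa$ such that about $\kappa n$ queries suffice to make $\mathbb S_\theta$ close to $\mathbb Q_\theta$, uniformly over $\Theta$ and over all learners. We call this factor the *exchange rate*.

## 5 Approach by Repair and Local Moment Matching

Single observations cannot in general be converted at the Fisher rate, but large batches at one point can. We therefore serve all requests from batches at a few points. There may be almost $n$ batches, so each must be converted with an error far below that of the central limit theorem.

Throughout this section $B$ is a large integer, and the statistic of $P$ in (N2) satisfies $\mathrm E_tT=t$. The proof of Theorem 1 shows that this is no restriction.

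### 5.1 Repair of an Approximate Sample

The first step turns a small *relative* error into an arbitrarily small polynomial error.

**Lemma 2.** *Let $V$ be a fixed compact convex subset of $\mathbb R$ or $\mathbb R^2$, and let $1\le A\le\sqrt B$. Let $V'$ be the set of points within distance $B^{-1/30}/A$ of $V$. Let $(F_v)$ and $(G_v)$ be families of distributions, smooth in $v$, such that uniformly in $v,v'\in V'$:*

**(R1)** *their partial derivatives of order $k$ have norm at most $C_kA^k$;*

**(R2)** *$\mathrm{ex}_{B^{-3/10}}(G_v,F_v)$ is negligible;*

**(R3)** *$\mathrm{ex}_{B^{-1/50}}(F_{v'},F_v)$ is negligible if $|v-v'|\le B^{-1/30}/A$.*

*Suppose that we can draw independent copies of a vector $W$ with $|W|\le C$ and unknown mean $v\in V$. Then for every $K$ there is a procedure that turns one draw from $G_v$ into a draw whose law is within $CB^{-K}$ of $F_v$ in norm. The number of copies of $W$ that it uses is decided by an independent coin and has mean at most $CA^2B^{-1/20}$.*

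### 5.2 Conversion of a Batch

Applying Lemma 2 to a coupling of likelihoods gives conversion at the Fisher rate.

**Lemma 3.** *Let $I_Q\le\kappa I_P$ on $J$, and fix $\eta,K>0$. For large $B$ there is a procedure that, for unknown $t\in J$, outputs a sample whose law is within $CB^{-K}$ of $Q_t^B$. It uses a fixed number of draws from $P_t$, between $\kappa B$ and $(\kappa+\eta)B$, and a further random number with mean at most $CB^{19/20}$.*

### 5.3 Shift of a Single Answer

A second application of Lemma 2 moves one answer to a nearby unknown parameter, at a vanishing expected cost.

**Lemma 4.** *Let $t_0,t_1,\ldots\in J$ be finitely many unknown values, and let $w_1,w_2,\ldots$ be known weights with $\sum_j|w_j|\le1/B$. For every $K$ and large $B$, there is a procedure that turns one draw from $Q_{t_0}$ into a draw whose law is within $CB^{-K}$ of $Q_{t_0+\sum_jw_jt_j}$. In expectation it uses at most $CB^{-1/20}$ draws from $P_{t_0}$ and at most $CB^{19/20}|w_j|$ draws from $P_{t_j}$. The constants do not depend on the number of weights.*

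### 5.4 Online Matching of Local Moments

Finally, we express each request through one of a few *anchors* and a small combination of earlier requests. The weights are chosen so that the local moments of degree less than $s$ nearly agree.

**Lemma 5.** *Let $n\ge2$ and $\gamma=2d/(2s+d)$. There is a deterministic online rule with the following property. For any sequence $x_1,x_2,\ldots$ of at most $n$ points, it assigns to each $x_i$ an anchor $z_i\in\{x_1,\dots,x_i\}$ and weights $(w_{ij})_{j<i}$ such that:*

*(a) $\sum_j|w_{ij}|\le1/B$ for every $i$, and $\sum_i|w_{ij}|\le C(\log n)/B$ for every $j$;*

*(b) there are at most $Cn^\gamma B^D(\log n)^{D+2}$ distinct anchors;*

*(c) for every $g\in H^s$,*
$$\sum_i\Big(g(x_i)-g(z_i)-\sum_{j<i}w_{ij}\,g(x_j)\Big)^2\le C\|g\|_{H^s}^2\,n^{\gamma-1}.$$

The second bound in (a) ensures that no request is reused heavily. This is what preserves the regret.

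## 6 Main Result on the Exchange Rate

**Theorem 1.** *Let $s>d/2$ and $\gamma=2d/(2s+d)$, so that $\gamma<1$. Let $P$ and $Q$ be regular noise models with $I_Q\le\kappa I_P$ on $J$. For all $\eta,\varepsilon>0$ and all large $n$, there is one simulator such that the following hold for every learner with horizon $n$ and every $\theta\in\Theta$.*

*(i) $H^2(\mathbb S_\theta,\mathbb Q_\theta)\le Cn^{-(2s-d)/(2s+d)}$.*

*(ii) For every nonnegative $r\in H^s$,*
$$\mathrm E\sum_{j\le N}r(x'_j)\le(\kappa+\eta)\,\mathrm E_{\mathbb Q_\theta}\sum_{i\le\tau}r(x_i)+C\|r\|_{H^s}\,n^{\gamma+\varepsilon}.$$

*(iii) Always $N\ge\kappa\tau$. With probability $1-o(1)$, uniformly in the learner and in $\theta$, also $N\le(\kappa+\eta)n$.*

*The simulator only queries points that the learner has already requested.*

By (i) and (iii), any task with bounded loss can be solved under $P$ with $(\kappa+\eta)n$ queries as well as under $Q$ with $n$ queries, up to $o(1)$ in risk. This includes optimization, level set estimation and active testing. If $I_P=I_Q$, the statement holds in both directions with $\kappa=1$.

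The next theorem shows that neither the factor nor the threshold can be improved.

**Theorem 2.** *(a) Consider the learner that requests one fixed point $n$ times. If a sequence of simulators satisfies $\sup_\Theta\|\mathbb S_\theta-\mathbb Q_\theta\|\to0$, then*
$$\liminf_{n\to\infty}\;\sup_{\theta\in\Theta}\frac{\mathrm E_\theta N}{n}\ge\max_{t\in J}\frac{I_Q(t)}{I_P(t)}.$$

*(b) Let $J=[-1,1]$ and $P_t=N(t,1)$, and let $Q_t$ be the law on $\{-1,1\}$ with mean $\sin t$. Then $I_P=I_Q=1$. Replace $\Theta$ by the unit ball of the Hölder space $C^s$ with $0<s\le d/2$. There are $c_0>0$ and, for all large $n=m^d$, a learner with horizon $n$ such that every simulator with $\sup_\theta\mathrm E_\theta N\le1.001\,n$ has $\sup_\theta\|\mathbb S_\theta-\mathbb Q_\theta\|\ge c_0$.*

Since $C^s\subset H^{s'}$ for $s'<s$, Theorem 1 covers Hölder balls with $s>d/2$. On Hölder balls, therefore, conversion at the Fisher rate is possible for all pairs of regular models if and only if $s>d/2$.

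## 7 Application to Kernelized Bandits

For a learner $\mathcal A$ that makes exactly $n$ requests under the noise model $P$, define the regret

$$\mathrm{Reg}_n^P(\mathcal A,\theta)=\mathrm E\sum_{i\le n}\big(\max\theta-\theta(x_i)\big).$$

**Corollary 1.** *Let $I_Q\le\kappa I_P$ on $J$ with $\kappa\ge1$, and let $\eta,\varepsilon>0$. For all large $n$ and every learner $\mathcal A$, there is a learner $\mathcal A'$ such that*
$$\mathrm{Reg}_n^P(\mathcal A',\theta)\le(\kappa+\eta)\,\mathrm{Reg}_n^Q(\mathcal A,\theta)+Cn^{\gamma+\varepsilon}\qquad\text{for all }\theta\in\Theta.$$

This comparison holds instance by instance. It implies the following statement on minimax regret.

**Corollary 2.** *Let $I_P=I_Q$ on $J$. Let $\Theta_0\subset\Theta$ contain an $H^s$-neighborhood of a constant function with value in the interior of $J$. Then*
$$\frac{\inf_{\mathcal A}\sup_{\theta\in\Theta_0}\mathrm{Reg}_n^P(\mathcal A,\theta)}{\inf_{\mathcal A}\sup_{\theta\in\Theta_0}\mathrm{Reg}_n^Q(\mathcal A,\theta)}\longrightarrow1 .$$

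**Example 1 (heavy tails).** Standard Cauchy noise has Fisher information $1/2$. On a ball of any Matérn kernel, in any dimension, its minimax regret is therefore asymptotically equal to that under $N(0,2)$ noise.

**Example 2 (binary rewards).** Let $J\subset(0,1)$. Bernoulli rewards with mean $\theta(x)$ and observations $N(2\arcsin\sqrt{\theta(x)},1)$ simulate each other at rate one.

**Example 3 (bounded rewards).** Let the rewards have arbitrary distributions on $[0,1]$ with mean $\theta(x)$. Replace a reward $y$ by a coin with success probability $a+(1-2a)y$, where $0<a<1/2$. This is a regular model on $J=[0,1]$ with Fisher information at least $4(1-2a)^2$. Taking $a$ small shows that every algorithm for $N(0,1/4)$ noise can be run on such rewards. Its regret grows by at most a factor $1+\eta$, plus the remainder in Corollary 1.

## 8 Proofs

### 8.1 Proof for Section 3 on Regular Noise Models

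*Proof of Lemma 1.* (a) Put $\Lambda_j=\sum_{i\le b}\partial^j\ell_t(X_i)$. By (N1) and Eq. (5), $\|\Lambda_1\|_p\le C\sqrt b$. For $j\ge2$ we have $\|\Lambda_j\|_p\le Cb\le Cb^{j/2}$. The $k$-th derivative of the product density, divided by that density, is a fixed linear combination of products $\Lambda_{j_1}\cdots\Lambda_{j_l}$ with $j_1+\dots+j_l=k$. Hölder's inequality gives the bound. Smoothness in norm then follows from Taylor's formula with integral remainder.

(b) With $u=t'-t$, the log-likelihood ratio equals $u\Lambda_1+O(u^2\sum_i\sup|\ddot\ell(X_i)|)$. Its $L^p$ norm under $P_t^b$ is at most $C(|u|\sqrt b+u^2b)\le CB^{-a}$. By symmetry, the same holds under $P_{t'}^b$. Apply Markov's inequality with large $p$, and then Eq. (4).

(c) Expand $\ell_{t'}$ around $t$ to third order and take expectations. ∎

### 8.2 Proof for Subsection 5.1 on Repair

*Proof of Lemma 2.* Put $\rho=B^{-1/4}$, $\sigma=B^{-1/20}/A$ and $k=\lceil20K\rceil+1$. The signed measure

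$$R_v=\rho^{-1}\big(F_v-(1-\rho)G_v\big)$$

has total mass one and norm at most $2/\rho$. It satisfies $(1-\rho)G_v+\rho R_v=F_v$. With probability $1-\rho$ the procedure returns the given draw. Otherwise it samples approximately from $R_v$, as follows.

*Construction.* Form independent means $\bar W_0,\dots,\bar W_{k-1}$, each of $\lceil A^2B^{1/5}\rceil$ copies of $W$. The expected number of copies is thus at most $CA^2B^{-1/20}$. Let $v_0$ be the projection of $\bar W_0$ onto $V$.

Let $j$ range over the multi-indices with $|j|<k$. These points are unisolvent for polynomials of degree less than $k$. Let $\lambda_j$ be their Lagrange polynomials. Let $\tilde\lambda_j$ be the polarization of $\lambda_j$, that is, the symmetric function of $k-1$ arguments that is affine in each and equals $\lambda_j$ on the diagonal. Define

$$v_j=v_0+\sigma j,\qquad a_j=\tilde\lambda_j\Big(\frac{\bar W_1-v_0}{\sigma},\dots,\frac{\bar W_{k-1}-v_0}{\sigma}\Big),\qquad \hat R=\sum_ja_jR_{v_j}.$$

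For large $B$ all $v_j$ lie in $V'$. Since $\sum_j\lambda_j=1$, we have $\sum_ja_j=1$, so $\hat R$ has total mass one. The procedure draws from the normalized positive part of $\hat R$. This distribution is at distance $2\|\hat R^-\|$ from $\hat R$.

*A good event.* Let $\mathcal G$ be the event that $|\bar W_i-v|\le\sigma$ for all $i$. By Hoeffding's inequality, its complement has probability at most $Ce^{-cB^{1/10}}$. The norm $\|\hat R\|$ is always bounded by a power of $B$. Hence the complement contributes negligibly to all expectations below. On $\mathcal G$ we have $|a_j|\le C$ and $|v_j-v|\le C\sigma$.

*Bias.* By independence, $\mathrm E[a_j\mid v_0]=\lambda_j((v-v_0)/\sigma)$. So $\mathrm E[\hat R\mid v_0]$ is the polynomial interpolant of $R$, evaluated at $v$. Interpolation reproduces the Taylor polynomial of degree $k-1$ at $v_0$. If $|v-v_0|\le\sigma$, then by (R1) the Taylor remainders at $v$ and at all $v_j$ have norm at most $C\rho^{-1}(A\sigma)^k$. Therefore

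$$\rho\,\|\mathrm E\hat R-R_v\|\le CB^{-K}.$$

*Positivity.* On $\mathcal G$, conditions (R2) and (R3) give

$$|R_{v_j}-F_v|\le|F_{v_j}-F_v|+\rho^{-1}|F_{v_j}-G_{v_j}|\le3B^{-1/50}F_v+E_j,$$

where $E_j\ge0$ has negligible mass. Since $\hat R=F_v+\sum_ja_j(R_{v_j}-F_v)$, it follows that

$$\hat R\ge(1-CB^{-1/50})F_v-C\sum_jE_j .$$

Hence $\mathrm E\|\hat R^-\|$ is negligible.

The law of the output is within $\rho\|\mathrm E\hat R-R_v\|+2\rho\,\mathrm E\|\hat R^-\|\le CB^{-K}$ of $F_v$. ∎

### 8.3 Proof for Subsection 5.2 on Batches

*Proof of Lemma 3.* We apply Lemma 2 with $V=J$, $A=\sqrt B$, $W=T$ and $F_t=Q_t^B$. The task is to construct $G_t$.

*Construction.* Take $\lceil\eta B/2\rceil+\lceil\kappa B\rceil$ draws from $P_t$. Average $T$ over the first group. Let $t'$ be the point nearest to this average in a fixed finite $1/B$-net of $J$. Put

$$b=\lceil B\,I_Q(t')/I_P(t')\rceil,$$

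so that $cB\le b\le\lceil\kappa B\rceil$. Let $X$ consist of $b$ draws from the second group.

Let $\Pi$ be a coupling of $X\sim P_{t'}^b$ and $Y\sim Q_{t'}^B$ under which the two scores

$$S_P=\sum_{i\le b}\dot\ell^P_{t'}(X_i),\qquad S_Q=\sum_{i\le B}\dot\ell^Q_{t'}(Y_i)$$

are quantile coupled. Draw $Y$ from $\Pi(\cdot\mid X)$, and let $G_t$ be its law.

The measure $G_t$ is the image of a product of at most $CB$ copies of $P_t$ under a Markov kernel that does not depend on $t$. Thus (R1) follows from Lemma 1(a). Condition (R3) follows from Lemma 1(b). It remains to verify (R2).

*Localization.* Fix $K'>0$ and $t\in V'$. By Hoeffding's inequality, $u=t-t'$ satisfies

$$|u|\le C\sqrt{(\log B)/B}\tag{6}$$

outside an event of probability $B^{-K'}$. By convexity of the excess, we may condition on a value of $t'$ that satisfies Eq. (6).

Put $L_P=dP_t^b/dP_{t'}^b$ and $L_Q=dQ_t^B/dQ_{t'}^B$. The actual law of $(X,Y)$ is $L_P\Pi$, while the $Y$-marginal of $L_Q\Pi$ is $F_t$. It therefore suffices to bound the excess between these two joint laws.

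*Comparison under $\Pi$.* The variances of $S_P$ and $S_Q$ differ by at most $I_P(t')$. By Eq. (5) and the triangle inequality for $W_p$, we get $\|S_P-S_Q\|_p\le C_p$ for every $p$. A third-order expansion gives

$$\log L_P=uS_P-\tfrac12u^2B\,I_Q(t')+\mathrm{rem},\qquad\|\mathrm{rem}\|_p\le C_p\big(u^2\sqrt B+|u|^3B\big).$$

The same expansion holds for $\log L_Q$ with $S_Q$ in place of $S_P$. Consequently

$$\|\log L_P-\log L_Q\|_p\le C_p(\log B)^{3/2}B^{-1/2}.$$

By Markov's inequality, the set $S=\{|\log L_P-\log L_Q|>B^{-1/3}\}$ has negligible $\Pi$-probability.

*Change of measure.* Expanding around $t$ instead gives

$$\log L_P\le|u|\,\Big|\sum_i\dot\ell^P_t(X_i)\Big|+u^2\sum_i\sup|\ddot\ell^P(X_i)|.$$

Consider these two sums under $P_t^b$. By the Gaussian approximation in Eq. (5), the first is at most $C\sqrt{B\log B}$ in absolute value, outside an event of probability $CB^{-K'}$. By the moment bound in Eq. (5), the second is at most $CB$, outside an event of negligible probability. Together with Eq. (6), this gives $P_t^b(L_P>B^{C'})\le CB^{-K'}$ for a constant $C'$. Therefore

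$$(L_P\Pi)(S)\le B^{C'}\Pi(S)+CB^{-K'}\le CB^{-K'}.$$

The same argument applies to $L_Q\Pi$. Outside $S$ we have $|L_P/L_Q-1|\le B^{-3/10}$ for large $B$. So Eq. (4) bounds the excess by $CB^{-K'}$.

The construction does not depend on $K'$, and hence (R2) holds. The repair uses at most $CA^2B^{-1/20}=CB^{19/20}$ further draws in expectation. ∎

### 8.4 Proof for Subsection 5.3 on Shifts

*Proof of Lemma 4.* Let $L=\sup|T|$, $V=J\times[-L,L]$ and $A=1$. For $v=(t,\Delta)$ put $F_v=Q_{t+\Delta/B}$ and $G_v=Q_t$. Conditions (R1)–(R3) follow from Lemma 1 with $b=1$.

The first coordinate of $W$ is $T$ evaluated at a draw from $P_{t_0}$. For the second coordinate, select the index $j$ with probability $B|w_j|$, and return $\operatorname{sign}(w_j)\,T$ evaluated at a draw from $P_{t_j}$. With the remaining probability, return zero.

Then $W$ is bounded and has mean $(t_0,\,B\sum_jw_jt_j)\in V$. One copy of $W$ uses one draw from $P_{t_0}$ and, with probability $B|w_j|$, one draw from $P_{t_j}$. Lemma 2 gives the claim. ∎

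### 8.5 Proof for Subsection 5.4 on Local Moments

*Proof of Lemma 5.* We begin with a volume inequality. If $Z$ is a symmetric convex body and $y\notin\lambda Z$, then

$$\operatorname{vol}(Z+[-y,y])\ge(1+\lambda)\operatorname{vol}(Z).\tag{7}$$

Indeed, among the chords of $Z$ parallel to $y$, the one through the origin is longest, and its length is at most $2|y|/\lambda$. Adding the segment lengthens every such chord by $2|y|$. Fubini's theorem gives Eq. (7).

*Cells.* Partition $\Omega$ into $M$ equal dyadic cubes, where $M\le n^\gamma<2^dM$. Each point is given to the current cell that contains it. Once a cell has received $\lceil n/M\rceil$ points, it is replaced by its $2^d$ children, which start empty. This happens at most $M$ times, so at most $(2^d+1)M$ cells are ever used. Cells are handled separately.

*Layers.* Within a cell, let $\varphi(x)\in[0,1]^D$ be the vector of monomials of degree less than $s$, in coordinates that map the cell to the unit cube. Put $\Lambda=12D\log n$ and $n_k=n2^{-k}$. The cell has one layer for each $k\ge0$ with $n_k\ge\Lambda$. Layer $k$ keeps the zonotope

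$$Z=[-1/n,1/n]^D+\sum_j[-\varphi(x_j),\varphi(x_j)],$$

where the sum runs over all earlier points that arrived at this layer.

A point $x_i$ first arrives at layer $0$. At layer $k$ the first applicable rule is used.

1. If $\varphi(x_i)\notin(\Lambda/n_k)Z$, the point is passed to layer $k+1$.
2. If this layer has created an anchor $z$ with $\varphi(x_i)-\varphi(z)\in Z/(Bn_k)$, put $z_i=z$. Choose weights, supported on earlier arrivals at this layer, such that
$$\Big\|\varphi(x_i)-\varphi(z_i)-\sum_jw_{ij}\varphi(x_j)\Big\|_\infty\le\frac1n,\qquad|w_{ij}|\le\frac1{Bn_k}.\tag{8}$$
3. Otherwise $x_i$ becomes a new anchor, with $z_i=x_i$ and zero weights.

A point for which no layer is left also becomes an anchor with zero weights.

*Proof of (a).* The volume of $Z$ grows in total by a factor of at most $(n(n+1))^D\le n^{3D}$. By Eq. (7), each use of rule 1 multiplies it by at least $1+\Lambda/n_k\ge e^{\Lambda/(2n_k)}$. Rule 1 is therefore used at most $6Dn_k(\log n)/\Lambda=n_{k+1}$ times at layer $k$.

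Hence at most $n_k$ points arrive at layer $k$, and fewer than $\Lambda$ pass all layers. By Eq. (8), each layer contributes at most $1/B$ to any row sum or column sum of $(|w_{ij}|)$. A row involves one layer, and a column involves at most $C\log n$ layers.

*Proof of (b).* Group the anchors of one layer by the value of $\lfloor\log_2\operatorname{vol}(Z)\rfloor$ at their creation. There are at most $C\log n$ groups. Within a group, let $Z'\subset Z''$ be the zonotopes at the first and the last creation.

Rule 2 did not apply to these anchors, so the sets $\varphi(z)+Z'/(2Bn_k)$ are pairwise disjoint. Rule 1 did not apply either, so all of them lie in $n_k^{-1}(\Lambda+\frac1{2B})Z''$. Since $\operatorname{vol}(Z'')\le2\operatorname{vol}(Z')$, the group has at most $2(2B\Lambda+1)^D$ members. Summing over groups, layers and cells proves (b).

*Proof of (c).* Let $x_i$ be given to a cell $U$ of side length $h$, and let $\pi$ be as in Eq. (2). The coefficients of $\pi$ with respect to $\varphi$ are bounded by $C\sup_U|\pi|\le C\|g\|_{H^s}$. Together with Eq. (8) and (a), this gives

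$$\Big|g(x_i)-g(z_i)-\sum_jw_{ij}g(x_j)\Big|\le Ch^{s-d/2}|g|_{s,U}+C\|g\|_{H^s}/n .$$

Each cell receives at most $2n/M$ points, and cells of equal side length are disjoint. The sum of squares is therefore at most

$$C\|g\|_{H^s}^2\Big(\frac nM\sum_{h}h^{2s-d}+\frac1n\Big),$$

where $h$ ranges over the dyadic numbers up to $M^{-1/d}$. Since $s>d/2$, the series is geometric. The bracket is thus at most $CnM^{-2s/d}+1/n\le Cn^{\gamma-1}$. ∎

### 8.6 Proofs for Section 6 on the Main Result

*Proof of Theorem 1.* The map $t\mapsto\mathrm E_tT$ of the model $P$ is a smooth diffeomorphism onto its image. Use it to reparametrize both models. This preserves regularity and the ratio $I_Q/I_P$, and it maps $\Theta$ into a bounded subset of $H^s$. We may therefore assume $\mathrm E_tT=t$.

We may also assume $\varepsilon<1-\gamma$. It suffices to prove the claims with a constant multiple of $\eta$ in place of $\eta$, for $\eta\le1$. Put $B=\lceil n^{\varepsilon/(D+2)}\rceil$ and fix $K$ with $B^{-K}\le n^{-2}$.

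*The simulator.* Each anchor has a buffer, which is initially empty. On the request $x_i$ the simulator proceeds as follows.

1. It computes $z_i$ and $(w_{ij})_j$ by Lemma 5.
2. If the buffer of $z_i$ is empty, it fills it with $B$ entries by Lemma 3, using queries at $z_i$.
3. It removes the next entry and applies Lemma 4 to it, with $t_0=\theta(z_i)$ and $t_j=\theta(x_j)$. The result is the answer $Y_i$.

All queries are made at points that have already been requested.

*Proof of (i).* Replace the output of every refill at an anchor $z$ by an exact sample from $Q_{\theta(z)}^B$. There are at most $n$ refills, each using fresh draws. The law of the transcript therefore changes by at most $CnB^{-K}$.

In the modified process, the requests determine which entry is removed, and unused entries have not influenced the transcript. The removed entry thus has conditional law $Q_{\theta(z_i)}$ given the transcript so far. By Lemma 4, the conditional law of $Y_i$ is within $CB^{-K}$ of $Q_{t_i^*}$, where

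$$t_i^*=\theta(z_i)+\sum_jw_{ij}\,\theta(x_j).$$

Let $\mathbb Q^*_\theta$ be the law of the transcript when the answers have exactly these conditional laws. We have shown that $\|\mathbb S_\theta-\mathbb Q_\theta^*\|\le C/n$. The chain rule, Lemma 1(c) and Lemma 5(c) give

$$\mathrm{KL}(\mathbb Q^*_\theta\Vert\mathbb Q_\theta)\le C\,\mathrm E_{\mathbb Q_\theta^*}\sum_{i\le\tau}\big(t_i^*-\theta(x_i)\big)^2\le Cn^{\gamma-1}.$$

Since $\gamma-1=-(2s-d)/(2s+d)$, the triangle inequality for $H$ proves (i).

*Proof of (ii).* By scaling, let $\|r\|_{H^s}=1$. Put $X=\sum_{i\le\tau}r(x_i)$ and $X'=\sum_{i\le\tau}r(z_i)$. Parts (a) and (c) of Lemma 5 and the Cauchy–Schwarz inequality give, for every sequence of requests,

$$X'\le\big(1+C(\log n)/B\big)X+Cn^{\gamma/2}.\tag{9}$$

An anchor $z$ that is used $n_z$ times causes at most $n_z/B+1$ refills. Given the past, each refill has expected cost at most $(\kappa+\eta+CB^{-1/20})B\,r(z)$. By Lemma 5(b), $B$ times the number of anchors is at most $Cn^{\gamma+\varepsilon}$. All refills together thus have expected cost at most

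$$(\kappa+\eta+CB^{-1/20})\,\mathrm E_{\mathbb S_\theta}X'+Cn^{\gamma+\varepsilon}.$$

By Lemma 4 and the column bound in Lemma 5(a), all shifts together have expected cost at most

$$CB^{-1/20}\,\mathrm E_{\mathbb S_\theta}\Big[X'+B\sum_{i,j}|w_{ij}|\,r(x_j)\Big]\le CB^{-1/20}\,\mathrm E_{\mathbb S_\theta}\big[X'+(\log n)X\big].$$

Because $B$ grows like a power of $n$, we have $B^{-1/20}\log n\to0$. By Eq. (9), the total expected cost is at most $(\kappa+2\eta)\mathrm E_{\mathbb S_\theta}X+Cn^{\gamma+\varepsilon}$ for large $n$. Finally $0\le X\le Cn$, so Eq. (3) and (i) yield

$$\mathrm E_{\mathbb S_\theta}X\le(1+\eta)\,\mathrm E_{\mathbb Q_\theta}X+Cn^\gamma .$$

*Proof of (iii).* There are at least $\tau/B$ refills, and each makes at least $\kappa B$ queries. The fixed parts of all refills make at most $(\kappa+\eta)(n+Cn^{\gamma+\varepsilon})$ queries. The number of all other queries has mean at most $CnB^{-1/20}=o(n)$. Markov's inequality completes the proof. ∎

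*Proof of Theorem 2(a).* Let $t$ be an interior point of $J$, and consider the constant functions $t$ and $t_n=t+n^{-1/2}$. By the chain rule and Lemma 1(c),

$$\mathrm{KL}(\mathbb S_t\Vert\mathbb S_{t_n})\le\frac{\mathrm E_tN}{n}\Big(\frac{I_P(t)}2+o(1)\Big).$$

The statistic $(nI_Q(t))^{-1/2}\sum_i\dot\ell_t^Q(Y_i)$ converges in law to $N(0,1)$ under $\mathbb Q_t$. By Le Cam's third lemma it converges to $N(\sqrt{I_Q(t)},1)$ under $\mathbb Q_{t_n}$. By assumption, the same limits hold under $\mathbb S_t$ and $\mathbb S_{t_n}$.

Data processing and lower semicontinuity of the divergence give $\liminf\mathrm{KL}(\mathbb S_t\Vert\mathbb S_{t_n})\ge I_Q(t)/2$. Hence $\liminf\mathrm E_tN/n\ge I_Q(t)/I_P(t)$. The claim follows by continuity of this ratio. ∎

*Proof of Theorem 2(b).* Fix a smooth function $\psi\ge0$ with maximum one and compact support in $(0,1)^d$. Let $\psi_1,\dots,\psi_n$ be its rescaled copies on the $n=m^d$ cubes of side length $1/m$. For $\omega\in\{-1,1\}^n$ put

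$$\theta_\omega=a\sum_i\omega_i\psi_i,\qquad a=c/\sqrt n.$$

Since $am^s\le c$, these functions lie in the unit ball of $C^s$ for a small constant $c>0$.

The learner requests one maximizer of each $\psi_i$. Let $E_\omega=\{\sum_i\omega_iY_i>0\}$, and let $\Phi$ be the standard normal distribution function. By the central limit theorem, $\mathbb Q_{\theta_\omega}(E_\omega)\to\Phi(c)$. We show that the simulated probability, averaged over uniform $\omega$, is at most $\Phi(0.997c)+o(1)$.

A query in cube $i$ returns $y=a\omega_i\beta+\xi$. Here $\beta\in[0,1]$ is the value of $\psi_i$ at the query, and $\xi$ is fresh standard Gaussian noise. Let $M_i=\sum\beta y$ and $\tilde M_i=\sum\beta\xi$, with sums over the queries in cube $i$. Let $N'$ count all queries with $\beta<1/2$. By optional stopping,

$$\mathrm E\sum_i\tilde M_i^2=\mathrm E\sum\beta^2\le\mathrm EN-\tfrac34\,\mathrm EN'.$$

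Call $i$ *balanced* if $\big||\tilde M_i|-1\big|\le1/8$ at the end. The last query in a balanced cube either has $\beta<1/2$, or has $\beta\ge1/2$ and moves $\tilde M_i$ into a fixed set of length $1/2$. For each query, the second possibility has conditional probability at most $1/2$. The expected number of balanced cubes is thus at most $\mathrm EN'+\mathrm EN/2$.

The identity $2|x|=1+x^2-(|x|-1)^2$ now gives

$$2\,\mathrm E\sum_i|\tilde M_i|\le n+\mathrm EN-\tfrac34\mathrm EN'-\tfrac1{64}\big(n-\mathrm EN'-\tfrac12\mathrm EN\big)\le1.9932\,n .$$

Put $Z=n^{-1}\sum_i|M_i|$. Since $\sum_i|M_i-\tilde M_i|\le aN$, we obtain $\mathrm EZ\le0.997$ for large $n$.

Condition on the data and the internal randomness of the simulator. Then the answers $Y_i$ are fixed, and the $\omega_i$ are independent with means $\tanh(aM_i)$. So $\sum_i\omega_iY_i$ has mean at most $c\sqrt n\,Z$, and its variance lies between $n-c\sqrt n\,Z$ and $n$.

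By the Berry–Esseen theorem, the conditional probability of $E_\omega$ is at most $\Phi(cZ)+o(1)$, uniformly on the event $\{Z\le n^{1/8}\}$. This event has probability $1-o(1)$. Since $\Phi$ is concave on $[0,\infty)$, Jensen's inequality gives the bound $\Phi(0.997c)+o(1)$. ∎

### 8.7 Proofs for Section 7 on Bandits

*Proof of Corollary 1.* Run $\mathcal A$ against the simulator of Theorem 1. Since $\kappa\ge1$, the simulator makes at least $n$ queries. Let $\mathcal A'$ play the first $n$ of them. The function $r=\max\theta-\theta$ is nonnegative and bounded in $H^s$. The regret of $\mathcal A'$ is therefore at most $\mathrm E\sum_{j\le N}r(x_j')$, and Theorem 1(ii) applies. ∎

*Proof of Corollary 2.* We first bound the minimax regret from below under either model, by the argument of [21]. Let $t_0$ be the given constant and $m=\lceil n^{1/(2s)}\rceil$. Take the bumps $\psi_i$ on the $m^d$ cubes of side length $1/m$. For small $c>0$, all functions $\theta_i=t_0+cm^{d/2-s}\psi_i$ belong to $\Theta_0$.

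Under the constant function $t_0$, some cube $i$ receives at most $n/m^d$ requests in expectation. By Lemma 1(c), the divergence between the transcripts under $t_0$ and under $\theta_i$ is at most $Cc^2nm^{-2s}\le Cc^2$. For small $c$ and large $n$, the inequalities of Markov and Pinsker then show that under $\theta_i$, with probability at least $1/2$, at least half of the requests miss cube $i$. The minimax regret is therefore at least

$$\tfrac14\,c\,n\,m^{d/2-s}\ge c'\,n^{1/2+d/(4s)}.$$

This exponent exceeds $\gamma$, because

$$\frac12+\frac d{4s}-\frac{2d}{2s+d}=\frac{(2s-d)^2}{4s(2s+d)}>0 .$$

For small $\varepsilon$, the remainder in Corollary 1 is thus of lower order. Apply that corollary in both directions with $\kappa=1$, and let $\eta\to0$. ∎

## 9 Conclusion and Future Work

We determined the exchange rate between regular noise models for adaptive learning of smooth functions. Above smoothness $d/2$ it equals the largest ratio of the Fisher informations, and one online simulator attains it for all learners and all smooth costs. Sharp upper and lower bounds for Gaussian bandits therefore carry over to every regular noise model with the same information.

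The result has limitations. It allows a vanishing relative surplus of queries, so it is not an equivalence at exactly equal sample sizes. The two-sided comparison excludes parameters at which the information degenerates, such as Bernoulli means tending to zero. We show that minimax regrets agree asymptotically, but we do not compute their constant, and we make no claim about running time. Finally, the number of anchors is exponential in $D$. High-dimensional linear bandits and general kernels will therefore need a different form of Lemma 5.
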